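# Finite-time Dynamical Sparse Recovery for Every Dictionary, with a Condition-free Settling Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yu, Zheng and Barbot modified the Locally Competitive Algorithm (LCA) by a signed power $\alpha$, and stated that the resulting system solves the $\ell_1$-regularized least-squares problem in finite time under the Restricted Isometry Property (RIP). We prove finite-time convergence for every dictionary, every initial state and every $\alpha\in[0,1)$, with no sparsity or uniqueness assumption. The settling time is bounded in terms of $\kappa^\alpha$, where $\kappa$ is an error-bound constant, and this power is sharp. At $\alpha=0$ the conditioning disappears: for normalized dictionaries, the settling time is within a dimension-dependent factor of the least time in which any system with the same speed limit could reach an equilibrium. This factor is necessarily at least exponential in the dimension, so we also give bounds with polynomial constants. One scalar gain then yields a prescribed settling time, independent of the data and the initial state, without matrix inversion. Finally, we prove exact tracking of time-varying solutions.

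**Index Terms**—Sparse Recovery, $\ell_1$-minimization, Dynamical System, Finite-time Convergence, Sliding Mode

## I. INTRODUCTION

Sparse Recovery (SR) seeks a vector with few nonzero entries that explains measurements $y\in\mathbb R^M$ through a dictionary $\Phi\in\mathbb R^{M\times N}$. Its most common formulation is

$$\min_{x\in\mathbb R^N}V(x),\qquad V(x)=\tfrac12\|y-\Phi x\|_2^2+\lambda\|x\|_1,\quad\lambda>0.\tag{1}$$

The LCA [2] solves (1) with a network that needs only matrix-vector products and scalar nonlinearities, which makes it suitable for analog hardware. Exponential rates were obtained in [3], [4] under RIP-type conditions, and convergence to the solution set without uniqueness was proved in [5].

Yu, Zheng and Barbot [1] passed the right-hand side of the LCA through a signed power. Their main theorem asserts finite-time convergence under the RIP. Fixed-time systems followed in [6], in [7] under the RIP, and in [8] under strong monotonicity. Their time bounds depend on the problem data. Recently, Wu et al. [9] obtained a data-independent time with a Newton flow. That flow solves a state-dependent linear system at each instant, and a ridge term is added to (1) when $\Phi$ lacks full column rank.

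We show that the network of [1] needs no hypothesis on $\Phi$, and that data-independent times are possible without Newton steps or a ridge term.

### A. Notions of Convergence

Let $U^*$ be the equilibrium set of a system with state $u(t)$. The **settling time** $t_f\in[0,\infty]$ of a solution is the infimum of the times after which it remains in $U^*$. Convergence takes place

1. in **finite time** if $t_f<\infty$ for every solution [10];
2. in **fixed time** if $t_f$ is bounded over all solutions and initial states [11].

The **length** of a solution is $\ell=\int_0^{t_f}\|\dot u\|_\infty\,dt$.

### B. Motivations

For the scalar cost $\mu x^2/2$, the flow $\dot x=-|\mu x|^\alpha\operatorname{sgn}(x)$ settles at time

$$t_f=\frac{|x(0)|^{1-\alpha}}{(1-\alpha)\mu^\alpha}.\tag{2}$$

Its length $|x(0)|$ does not depend on the curvature $\mu$. When $\alpha=0$, neither does its settling time. Our aim is to prove both facts for the whole network. The difficulty is that inactive nodes move without decreasing $V$, and that the network may switch arbitrarily often between singular subproblems.

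Section II states the main results and Section III proves them, together with polynomial and lower bounds. Section IV compares them with earlier work. Section V gives two examples, Section VI treats time-varying measurements, and Section VII concludes.

## II. SPARSE RECOVERY VIA DYNAMICAL SYSTEM

### A. Preliminaries

Let $\Phi\ne0$ have columns $\phi_i$. Put $G=\Phi^T\Phi$ and $B=\max\{1,\max_i\|\phi_i\|_2^2\}$. Thus $B=1$ for normalized dictionaries, and $B\le2$ under the RIP. Let $T_\lambda(u)=\max(|u|-\lambda,0)\operatorname{sgn}(u)$, applied element-wise. To each state $u\in\mathbb R^N$ we attach

$$a=T_\lambda(u),\quad z=u-a,\quad w=y-\Phi a,\quad c=\Phi^Tw,\quad r=z-c,$$

$$\rho=\|r\|_\infty,\qquad E=V(a)-\min V.$$

The vector $a$ is the output and $r$ is the residual. Node $i$ is *active* if $a_i\neq0$, and $\Gamma$ denotes the set of active nodes. The equilibrium set is $U^*=\{u:r=0\}$.

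With unit time constant, the LCA is $\dot u=-r$, and the system of [1] is

$$\dot u_i=-|r_i|^\alpha\operatorname{sgn}(r_i),\qquad i=1,\dots,N.\tag{3}$$

As in [1], $\operatorname{sgn}(0)=[-1,1]$, so $\alpha=0$ gives the sliding-mode inclusion $\dot u\in-\operatorname{sgn}(r)$. More generally, let $h:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and positive on $(0,\infty)$, and consider

$$\dot u_i\in-h(|r_i|)\operatorname{sgn}(r_i).\tag{4}$$

System (3) is the case $h(\xi)=\xi^\alpha$, with $0^0=1$. A solution is a locally absolutely continuous function satisfying (4) almost everywhere. This includes all Filippov solutions, and our upper bounds hold for every solution.

**Definition 1.** The *condition number* $\kappa$ of (1) is the least number $\kappa\ge1$ such that, for every state,

$$\rho<\lambda/\kappa\quad\Longrightarrow\quad E\le\kappa\rho^2.\tag{5}$$

This is not an assumption. By Lemma 6 in the Appendix, $\kappa$ exists and is bounded by a number $\kappa_\Phi$ that depends only on $\Phi$.

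### B. Main Results

For an initial state $u(0)$, write

$$d=\min_{u^*\in U^*}\|u(0)-u^*\|_\infty,\quad\rho_0=\rho(0),\quad V_0=V(a(0)),\quad R=\lambda+V_0/\lambda.$$

The following constants depend only on $N$ and $B$:

$$\Lambda=2^{16}\,27^NN^6B^2,\qquad C=e^\Lambda.$$

**Theorem 1.** *Let $\Phi$, $y$, $\lambda$ be arbitrary and let $\alpha\in[0,1)$. Every solution of (3) settles in finite time, its output minimizes (1) for all $t\ge t_f$, and*

$$t_f\le\frac{3C}{1-\alpha}\,\kappa^\alpha\max\{d^{1-\alpha},\,d\lambda^{-\alpha}\}.\tag{6}$$

*For $\alpha=0$,*

$$d\le t_f\le\min\{Cd,\ \Lambda R\}.\tag{7}$$

Theorem 1 rests on a length bound that holds for every nonlinearity $h$.

**Theorem 2.** *Every solution of (4) converges to a point of $U^*$ as $t\to t_f$, and*

$$\ell\le\min\{Cd,\ \Lambda R\}.\tag{8}$$

*If $u(0)\notin U^*$, then $t_f<\infty$ if and only if $\int_0^1d\xi/h(\xi)<\infty$.*

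**Remark 1.** No curve with $\|\dot u\|_\infty\le1$ reaches $U^*$ before time $d$. Hence (7) says that the sliding-mode network is time-optimal up to the factor $C$, however coherent or ill-conditioned the dictionary is.

**Remark 2.** The state is constant after $t_f$ if $\alpha>0$ or if (1) has a unique minimizer. Otherwise it may move inside $U^*$.

## III. CONVERGENCE IN FINITE TIME

We first record the basic identities. We then bound the length travelled while the residual halves, and sum these bounds over all scales. The constant $\kappa$ enters only afterwards, when length is converted into time.

Differential relations hold almost everywhere. We use repeatedly that the derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets. For this reason no bound on the number of switches is needed.

### A. Solution Equivalence

The first lemma is standard for the LCA; see [3], [5].

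**Lemma 1.** *The set $U^*$ is nonempty and compact, and $T_\lambda(U^*)$ is the set of minimizers of (1). The map $u\mapsto r$ is $2NB$-Lipschitz in $\|\cdot\|_\infty$. If $a^*$ is a minimizer and $w^*=y-\Phi a^*$, then*

$$\tfrac12\|w-w^*\|_2^2\le E\le\rho\,\|a-a^*\|_1.\tag{9}$$

*Proof.* Since $z\in\lambda\partial\|a\|_1$, we have $r\in\partial V(a)$. This gives the upper bound in (9) and shows that equilibria yield minimizers.

Conversely, a minimizer $a^*$ satisfies $\Phi^Tw^*\in\lambda\partial\|a^*\|_1$. So $a^*+\Phi^Tw^*$ is an equilibrium with output $a^*$, and expanding $V$ at $a^*$ gives the lower bound in (9). The minimizers form a nonempty compact set because $V$ is coercive. Finally, $a$ and $z$ are 1-Lipschitz in $u$, and $|G_{ij}|\le B$. ∎

**Lemma 2.** *Solutions of (4) exist from every state and extend to $[0,\infty)$. They satisfy $\|\dot u\|_\infty=h(\rho)$ when $\rho>0$, and*

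$$-\frac{d}{dt}V(a)=\sum_{i\in\Gamma}|r_i||\dot u_i|\ \ge\ \|r_\Gamma\|_\infty\|\dot a\|_\infty.\tag{10}$$

*Moreover, $\|a(t)\|_1\le V_0/\lambda$, and $U^*$ is forward invariant.*

*Proof.* The right-hand side of (4) is upper semicontinuous with nonempty compact convex values. Hence solutions exist locally and continue while they are bounded [12, §7].

For active nodes, $\dot a_i=\dot u_i$ and $\dot z_i=0$. For inactive nodes, $\dot a_i=0$ and $\dot z_i=\dot u_i$. Therefore $\dot V=r^T\dot a$, which is the equality in (10). Since $h$ is nondecreasing, a node with the largest residual in any set of nodes is also fastest in that set, provided this residual is nonzero. This gives the speed formula and the inequality in (10).

It follows that $\lambda\|a\|_1\le V_0$, so $u$ is bounded. Once $r=0$, we have $E=0$ at all later times, and $c$ is constant by (9). Then $\frac d{dt}\frac12\|r\|_2^2=r^T\dot z\le0$, so $r$ remains zero. ∎

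### B. Global Convergence

For an interval $I=[s,t]$, put $\ell(I)=\int_I\|\dot u\|_\infty$ and $\Delta(I)=V(a(s))-V(a(t))$. The next lemma shows that the correlations $c$ cannot drift unless the cost decreases.

**Lemma 3.** *For every solution of (4) and every $\epsilon>0$,*

$$\|c(t)-c(s)\|_\infty\le3^N\sqrt{2NB\epsilon\,\ell(I)}+NB\,\Delta(I)/\epsilon.$$

*Proof.* Let $Y$ be the set of times in $I$ at which $\|r_\Gamma\|_\infty>\epsilon$. Partition the other times into at most $3^N$ sets $Z_\sigma$, according to the sign pattern $\sigma\in\{-1,0,1\}^N$ of $a$.

Take two times in the same $Z_\sigma$, and mark the second by primes. Then $z=z'$ on the common support of $a$ and $a'$, so

$$\|\Phi(a-a')\|_2^2=(a-a')^T(r-r')\le2N\epsilon\,\ell(I).$$

Thus, for each $i$, the set $c_i(Z_\sigma)$ has diameter at most $\sqrt{2NB\epsilon\,\ell(I)}$.

On $Y$, (10) gives $|\dot c_i|\le NB\|\dot a\|_\infty\le-NB\dot V/\epsilon$. Hence $c_i(Y)$ has outer measure at most $\int_Y|\dot c_i|\le NB\Delta(I)/\epsilon$. These sets together cover the interval between $c_i(s)$ and $c_i(t)$, and adding their measures proves the claim. ∎

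**Lemma 4.** *Suppose that $\rho\ge\eta>0$ on $I=[s,t]$ and $\rho(s)\le2\eta$. Then*

$$\ell(I)\le4N\eta+K\,\Delta(I)/\eta\tag{11}$$

*with each of the following choices of $K$:*

1. *$K=K_0:=258\cdot9^NN^4B^2$, for every system (4);*
2. *$K=1$, for (3) with $\alpha\in[0,1)$ and $\|\Phi\|_2^2\le2$;*
3. *$K=2(2NB)^{1+1/\alpha}$, for (3) with $\alpha\in(0,1)$.*

*Proof.* Call node $i$ *leading* if $|r_i|=\rho$. A leading node has $|\dot u_i|=\|\dot u\|_\infty$. By (10),

$$\|\dot u\|_\infty\le-\dot V/\eta\quad\text{whenever some leading node is active.}\tag{12}$$

*Case 1.* Cut $I$ into consecutive windows $I_k=[s_k,s_{k+1}]$, ending a window as soon as $\|c-c(s_k)\|_\infty=\eta/4$. Only the last window may end earlier. There are finitely many windows, by uniform continuity of $c$. Define

$$P(v)=\sum_i\big(|v_i|-\eta/2\big)_+.$$

On $I_k$ put $v=z-c(s_k)$, so that $\dot v=\dot z$ and $\|v-r\|_\infty\le\eta/4$. If $|v_i|>\eta/2$, then $v_i$ and $r_i$ have the same sign, and $\frac d{dt}|v_i|=-|\dot z_i|$. So every term of $P(v)$ is nonincreasing.

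A leading node has $|v_i|\ge3\eta/4$. If it is inactive, its term decreases at rate $\|\dot u\|_\infty$. Together with (12), this gives $\|\dot u\|_\infty\le-\frac d{dt}P(v)-\dot V/\eta$. Integrating,

$$\ell(I_k)\le P(r(s_k))-P(r(s_{k+1}))+\frac{N\eta}4+\frac{\Delta(I_k)}\eta.\tag{13}$$

We claim that every window except possibly the last satisfies

$$\frac{N\eta}4\le\frac{\ell(I_k)}2+128\cdot9^NN^4B^2\,\frac{\Delta(I_k)}\eta.\tag{14}$$

This is clear if $\ell(I_k)\ge N\eta/2$. Otherwise apply Lemma 3 with $\epsilon=\eta/(64\cdot9^NN^2B)$. It gives $\eta/4\le\eta/8+NB\Delta(I_k)/\epsilon$, which implies (14).

Now sum (13) over $k$, using (14) and $P(r(s))\le3N\eta/2$:

$$\tfrac12\ell(I)\le\tfrac74N\eta+(1+128\cdot9^NN^4B^2)\,\Delta(I)/\eta.$$

This proves (11) with $K=K_0$.

*Case 2.* Let $W=\sum_i|r_i|^{1+\alpha}/(1+\alpha)$. Then $\dot W=-\dot u^T\dot r$. This holds for $\alpha=0$ too, because $\dot r_i=0$ almost everywhere on $\{r_i=0\}$. Since $\dot r=\dot z+G\dot a$ and $\dot z^T\dot a=0$,

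$$\dot W=-\|\dot z\|_2^2-\|\Phi\dot a\|_2^2-(\Phi\dot z)^T\Phi\dot a\le-\|\dot z\|_2^2+\tfrac14\|\Phi\dot z\|_2^2\le-\tfrac12\|\dot z\|_2^2.\tag{15}$$

If a leading node is inactive, then $\|\dot z\|_2^2\ge\eta^\alpha\|\dot u\|_\infty$. With (12), we obtain $\|\dot u\|_\infty\le-2\eta^{-\alpha}\dot W-\dot V/\eta$. Integrate, and note that $2\eta^{-\alpha}W(s)\le4N\eta$ because $2^\alpha\le1+\alpha$.

*Case 3.* For a leading node $i$ we have $\dot\rho\le-|\dot z_i|+NB\|\dot a\|_\infty$. If $2NB\|\dot a\|_\infty\le\|\dot u\|_\infty$, this node is inactive, and so $\|\dot u\|_\infty+2\dot\rho\le0$. Otherwise $\|r_\Gamma\|_\infty\ge(2NB)^{-1/\alpha}\eta$, and (10) gives

$$\|\dot u\|_\infty+2\dot\rho\le4NB\|\dot a\|_\infty\le-2(2NB)^{1+1/\alpha}\,\dot V/\eta.$$

Integrate and use $\rho(s)-\rho(t)\le\eta$. ∎

It remains to sum (11) over all scales of the residual, without using any lower bound on the eigenvalues.

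**Lemma 5.** *Consider states indexed by $p=0,1,\dots$, with outputs $a^p$, residual norms $\rho_p=2^{-p}\rho_0>0$ and nonincreasing gaps $E_p$. Let $a^*$ be a minimizer, and let $R_p>0$ be nondecreasing with $\|a^p-a^*\|_\infty\le R_p$. Then*

$$\sum_{p\ge0}\frac{E_p-E_{p+1}}{\rho_pR_p}\le40\cdot3^NN^2.$$

*Proof.* Put $\theta_p=\rho_p/R_p$, so that $\theta_{p+1}\le\theta_p/2$. Define the *type* of $p$ as the pair $(\sigma,j)$. Here $\sigma$ is the sign pattern of $a^p$, with support $\Gamma$, and $j$ is the number of eigenvalues of $G_{\Gamma\Gamma}$ that are at most $\theta_p$. There are at most $2N3^N$ types. It therefore suffices to show that each type contributes at most $20N$.

Fix a type. Let $\Pi$ be the orthogonal projection onto the eigenvectors of the $j$ smallest eigenvalues. Let $\mu_-$ be the largest of these eigenvalues, or $0$ if there is none. Let $\mu_+$ be the smallest remaining eigenvalue, or $\infty$ if there is none. Then $\mu_-\le\theta_p<\mu_+$ for all $p$ of this type. Consider the quadratic

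$$q(x)=\tfrac12\|y-\Phi_\Gamma(a^*_\Gamma+x)\|_2^2+\lambda\sigma_\Gamma^T(a^*_\Gamma+x)-\min V.$$

At $x^p=(a^p-a^*)_\Gamma$, its value is $E_p$ and its gradient is the active part $r^p_\Gamma$ of the residual. Also $\|x^p\|_2\le\sqrt NR_p$ and $\|r^p_\Gamma\|_2\le\sqrt N\rho_p$.

Put $g=\Pi\nabla q(0)$. Completing the square on the range of $I-\Pi$ gives a number $b$, depending only on the type, such that

$$0\le E_p-b-g^Tx^p\le\frac{\mu_-}2\|x^p\|_2^2+\frac{\|r^p_\Gamma\|_2^2}{2\mu_+}.$$

Consequently,

$$|E_p-b|\le N\rho_pR_p\,\omega_p,\qquad\omega_p=\frac{\|g\|_2}{\sqrt N\rho_p}+\frac{\mu_-}{2\theta_p}+\frac{\theta_p}{2\mu_+}.\tag{16}$$

Since $g=\Pi r_\Gamma^p-G_{\Gamma\Gamma}\Pi x^p$, we have $\|g\|_2\le\sqrt N(\rho_p+\mu_-R_p)\le2\sqrt N\rho_p$. So, for indices of this type, the three terms of $\omega_p$ are at most $2$, $\frac12$ and $\frac12$. From one such index to the next, the first two terms at least double and the third at least halves. Hence $\omega_p\le3$, and $\sum\omega_p\le6$ over the type.

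For indices with $E_p\ge2b$, we have $E_p-E_{p+1}\le E_p\le2(E_p-b)$. By (16), they contribute at most $12N$.

If there are indices with $E_p<2b$, then $b>0$. By (9) and (16), each of them satisfies $b\le E_p+3N\rho_pR_p\le4N\rho_pR_p$. Their differences $E_p-E_{p+1}$ sum to at most $2b$, by monotonicity. So they contribute at most $8N$. ∎

### C. Finite Time Convergence Property

*Proof of Theorem 2.* Assume $\rho_0>0$. Let $t_p$ be the first time at which $\rho=\rho_p:=2^{-p}\rho_0$.

If $t_p$ is finite, Lemma 4 with $\eta=\rho_p/2$ bounds $\ell([t_p,t])$ uniformly for $t<t_{p+1}$. The speed there is at least $h(\rho_p/2)$, so $t_{p+1}$ is finite as well. Writing $E_p=E(t_p)$ and $\ell_p=\ell([t_p,t_{p+1}])$, we get

$$\ell_p\le2N\rho_p+2K\,\frac{E_p-E_{p+1}}{\rho_p},\qquad t_{p+1}-t_p\le\frac{\ell_p}{h(\rho_p/2)}.\tag{17}$$

By continuity and Lemma 2, $t_f=\lim t_p$ and $\ell=\sum\ell_p$.

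Take $K=K_0$. First apply Lemma 5 with $R_p\equiv2R$, which Lemma 2 permits. Since $\rho_0\le\lambda+\sqrt{2BV_0}\le2\sqrt BR$,

$$\ell\le4N\rho_0+160K_03^NN^2R\le\Lambda R.$$

Next let $a^*$ be the output of an equilibrium nearest to $u(0)$, and apply Lemma 5 with $R_p=d+\ell([0,t_p])$. Since $\rho_0\le2NBd$,

$$\log\frac{d+\ell}{d}=\sum_p\log\Big(1+\frac{\ell_p}{R_p}\Big)\le\frac{4N\rho_0}d+80K_03^NN^2\le\Lambda.$$

This proves (8). Finite length implies that $u(t)$ has a limit as $t\to t_f$. The limit lies in $U^*$ because $\rho_p\to0$.

Once $\rho_p<\lambda/\kappa$, (5) and (17) give

$$\ell_p\le2(N+K)\kappa\rho_p.\tag{18}$$

Also $\rho_p/h(\rho_p/2)\le4\int_{\rho_{p+2}}^{\rho_{p+1}}d\xi/h(\xi)$. So $t_f$ is finite when the integral converges. Conversely, Lemmas 1 and 2 give $|\dot\rho|\le2NB\,h(\rho)$, and hence $2NB\,t_f\ge\int_0^{\rho_0}d\xi/h(\xi)$. ∎

*Proof of Theorem 1.* For $\alpha=0$ the speed equals 1 before $t_f$. Thus $t_f=\ell$, and (7) follows from (8).

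For general $\alpha$, consider a state with $\rho<\lambda/\kappa$. Restart the solution there and sum the durations given by (17) and (18). Using $1-2^{\alpha-1}\ge(1-\alpha)/2$, the remaining time is at most

$$\frac{2^{2+\alpha}(N+K)}{1-\alpha}\,\kappa\,\rho^{1-\alpha}.\tag{19}$$

Assume $d>0$ and put $m=\min\{\lambda,d\}$. While $\rho>m/(2\kappa)$, the speed is at least $(m/2\kappa)^\alpha$. By (8), the residual therefore reaches this level within time $2C\kappa^\alpha dm^{-\alpha}$. By (19), the remaining time is then at most $8(N+K_0)\kappa^\alpha m^{1-\alpha}/(1-\alpha)$. Since $8(N+K_0)\le C$ and $m\le d$, adding the two bounds gives (6). ∎

### D. Convergence Time

The constant $C$ is very large. The next bound has polynomial constants, at the price of a logarithm of $\kappa$ and a dependence on $V_0$.

**Theorem 3.** *Let $\alpha\in[0,1)$, and let $K$ be any applicable constant from Lemma 4. Every solution of (3) satisfies*

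$$t_f\le4\Big(\frac{2\kappa}\lambda\Big)^{\alpha}\left[N\rho_0+\frac{KV_0}\lambda\Big(1+\log_2^+\frac{\kappa\rho_0}\lambda\Big)+\frac{(N+K)\lambda}{1-\alpha}\right],$$

*where $\log_2^+=\max\{\log_2,0\}$.*

*Proof.* At most $1+\log_2^+(\kappa\rho_0/\lambda)$ indices have $\rho_p\ge\lambda/\kappa$. For each of them the speed is at least $(\lambda/2\kappa)^\alpha$. By (9), (17) and Lemma 2, $\ell_p\le2N\rho_p+4KV_0/\lambda$. The rest of the time is bounded by (19). ∎

Replacing $(\Phi,y,\lambda)$ by $(\beta\Phi,\beta y,\beta^2\lambda)$ with $\beta>0$ preserves the minimizers. So one can always arrange $\|\Phi\|_2^2\le2$, and then $K=1$. For $\alpha=0$ and $u(0)=0$, Theorem 3 becomes

$$t_f\le4N\|\Phi^Ty\|_\infty+4(N+1)\lambda+\frac{2\|y\|_2^2}\lambda\Big(1+\log_2^+\frac{\kappa\|\Phi^Ty\|_\infty}\lambda\Big).$$

If the entries of this $\Phi$ are multiples of $2^{-k}$ with $k\ge1$, Lemma 6 gives $\log\kappa=O(Mk)$. The network then finds an exact minimizer, at unit speed, in a time that is at most linear in the word length $k$.

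One scalar gain removes the dependence on the initial state.

**Corollary 1.** *Let $\alpha\in[0,1)$. Multiply the right-hand side of (3) by $k\big(1+R(u)^2\big)$, where $k>0$ and $R(u)=\lambda+V(T_\lambda(u))/\lambda$. Then every solution satisfies*

$$t_f\le\frac{\Lambda\kappa^\alpha}k\int_0^\infty\frac{d\xi}{(1+\xi^2)\min\{\lambda,\xi\}^\alpha}<\infty.$$

*For $\alpha=0$ this bound is $\pi\Lambda/(2k)$, which depends only on $N$, $B$ and $k$.*

*Proof.* The gain is continuous and at least $k$, so it only reparametrizes the solutions of (3). Let $\xi(t)$ be the remaining length divided by $\Lambda$. By (8), $\xi\le R(u)$. If $\rho<\lambda/\kappa$, summing (18) gives $\xi\le\kappa\rho$. Hence $\rho\ge\min\{\lambda,\xi\}/\kappa$ in all cases. Before $t_f$ we therefore have

$$-\dot\xi\ge\frac{k}{\Lambda\kappa^\alpha}(1+\xi^2)\min\{\lambda,\xi\}^\alpha,$$

and separation of variables gives the bound. ∎

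### E. Sharpness of the Bounds

**Theorem 4.**

1. *Let $\|\Phi\|_2^2\le2$, $\kappa>1$ and $\alpha\in[0,1)$. There is an initial state outside $U^*$ from which every solution of (3) satisfies*
$$t_f\ge\frac{1}{2N^2}\,\kappa^\alpha\max\{d^{1-\alpha},\,d\lambda^{-\alpha}\}.$$
2. *For every $\Phi$ and $h$, each solution of (4) with $\Phi a(0)=0$ satisfies*
$$t_f\ge\frac{\|a(0)\|_1-\|y\|_2^2/\lambda}{2N\,h(2\lambda)}.$$

*Proof.* 1) Put $\kappa'=\max\{1,\kappa/2\}<\kappa$. By minimality of $\kappa$, some state has $\rho_0<\lambda/\kappa'$ and $E>\kappa'\rho_0^2$. This state is not in $U^*$. By (9), $E\le N\rho_0d$, and so $\rho_0\le2N\min\{\lambda,d\}/\kappa$.

By (15), $W$ is nonincreasing, so $\rho(t)\le N\rho_0$. The solution must therefore cover a distance of at least $d$ at speed at most $(2N^2\min\{\lambda,d\}/\kappa)^\alpha$.

2) We have $\frac d{dt}\frac12\|w\|_2^2=-c^T\dot a$. If $|c_i|>\lambda$, then $\dot u_i$ has the sign of $c_i$, so $-c_i\dot a_i+\lambda|\dot a_i|\le0$. Otherwise $|r_i|\le2\lambda$, and the same expression is at most $2\lambda h(2\lambda)$. Assuming $t_f<\infty$, sum over $i$ and integrate:

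$$\lambda\|a(t_f)-a(0)\|_1\le\tfrac12\|y\|_2^2+2N\lambda h(2\lambda)\,t_f.$$

Finally, $\lambda\|a(t_f)\|_1\le\min V\le\frac12\|y\|_2^2$. ∎

Part 1 shows that (6) is attained, up to a factor depending on $N$ and $\alpha$, on every problem with $\|\Phi\|_2^2\le2$ and $\kappa>1$. Part 2 shows that linear growth in $d$ is unavoidable whenever $M<N$.

## IV. DISCUSSIONS

Theorem 1 contains the finite-time statement of [1, Theorem 2]. It removes the RIP and the uniqueness of the minimizer, and it includes $\alpha=0$. Its bound holds from time zero, whereas the differential inequality in [1] starts after an unquantified switching phase. The proof is also independent of [1]. This matters because [1, (10)] takes the gradient of the function [1, (9)] to be $\tilde u+(G-I)\tilde a$, whereas it is $\tilde u+\operatorname{diag}((G-I)\mathbf 1)\tilde a$.

The usual route to fixed time is to add a power with exponent above one [7], [8], [11]. By Theorem 4, this cannot give global fixed-time convergence within the class (4) when $M<N$, even under the RIP. This is why the gain in Corollary 1 uses the cost and not the residual.

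Compared with [9], Corollary 1 at $\alpha=0$ obtains a data-independent time for (1) itself, for every rank and from every state, with no linear solves. Its gain must grow with $N$ to meet a prescribed time by our bound, while the gain in [9] does not. To our knowledge, no settling-time bound independent of the conditioning was previously available for an LCA-type network.

Several of the ideas used here have precedents.

- Signed and rescaled gradient flows for smooth costs are studied in [13], [14].
- Length bounds that depend only on the dimension are known for steepest descent on quasi-convex functions [15]. Bounds depending on dimension and degree are known for polynomial gradient flows in a ball [16].
- Lemma 5 builds on the idea of charging length to eigenvalue scales, which is used for quadratic gradient flows in [17].
- Lemma 3 is a quantitative form of Sard's argument.
- The arctangent integration in Corollary 1 is standard in fixed-time design and also appears in [9].

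The known length bounds above do not apply to (4). It is not a gradient flow of $V$, and its state can move at full speed while $V$ is constant. Lemmas 3 and 4 deal with this obstacle.

## V. EXAMPLES

Both examples are computed analytically.

### A. Influence of $\alpha$

Take two unit columns with inner product $1-\mu$, where $0<\mu<1$. Choose $y$ so that the minimizer has two positive entries. At $u=u^*+x(1,-1)^T$ with $x$ small, we have $r=\mu x(1,-1)^T$ and $E=\mu x^2$. Thus $\kappa\ge1/\mu$, and (3) has a solution on this line with settling time (2).

So the factor $1/(1-\alpha)$ in (6) is necessary. Moreover, $\alpha=0$ is the only exponent for which a bound independent of the conditioning can hold.

### B. Influence of the Dimension

**Proposition 1.** *Let $\alpha=0$. If $t_f\le C'd$ holds for all problems with $N$ nodes and $\|\Phi\|_2\le1$, then $C'\ge2^N-1$.*

The construction is modelled on Wilkinson's example of growth in Gaussian elimination [18].

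*Proof.* Fix $\gamma>1$. For $x\in\mathbb R^N$, put $e_j=x_j-\gamma x_{j-1}$ for $1\le j\le N$, with $x_0=0$ and $e_{N+1}=0$. Define the invertible matrix $\Phi$ by $(\Phi x)_j=\epsilon^je_j$, with $\epsilon>0$ small. Take

$$\lambda=1,\qquad a^*=2^{N+1}\mathbf 1,\qquad y=\Phi a^*+\Phi^{-T}\mathbf 1.$$

The only equilibrium is $u^*=a^*+\mathbf 1$. Write $x=u-u^*$ and start at $x(0)=\mathbf 1$, so that $d=1$. All outputs remain positive on $[0,2^N]$, and there

$$r_j=(Gx)_j=\epsilon^{2j}(e_j-\gamma\epsilon^2e_{j+1}).$$

The solutions are 1-Lipschitz. As $\epsilon\to0$, a subsequence therefore converges uniformly on $[0,2^N]$. Its limit satisfies $\dot x_j=-\operatorname{sgn}(e_j)$ wherever $e_j\ne0$. We claim that this limit is

$$x_j(t)=\min\{1+t,\,(T_j-t)_+\},\qquad T_j=2\Big(\frac{2\gamma}{\gamma+1}\Big)^{j-1}-1.$$

The claim is clear for $j=1$. Assume it for $j-1$, and put $s_j=(\gamma T_{j-1}-1)/(\gamma+1)$, so that $T_j=2s_j+1$.

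- For $t<s_j$, we have $x_j\le1+t<\gamma x_{j-1}$. Hence $x_j=1+t$.
- For $s_j<t<T_j$, we have $x_j\ge T_j-t>\gamma(T_{j-1}-t)_+\ge\gamma x_{j-1}$. Hence $x_j=T_j-t$.
- For $t\ge T_j$, we have $e_j=x_j$. Hence $x_j$ stays at zero.

This proves the claim. Since $x_N(t)>0$ for $t<T_N$, the settling times along the subsequence have lower limit at least $T_N$. Finally, $T_N\to2^N-1$ as $\gamma\to\infty$. ∎

## VI. EXTENSION TO TIME-VARYING PROBLEMS

For time-varying measurements, [1] reports an experiment, and [19] proves that the LCA tracks with bounded error under the RIP. We show that the sliding-mode network tracks the solution of (1) exactly. Let $\varsigma$ be the smallest nonzero singular value of $\Phi$, and put

$$H=\max\big\{\sqrt{2\kappa_\Phi},\ 3\kappa_\Phi\sqrt N/\varsigma\big\},\qquad\nu_0=\frac1{H+\sqrt{8N}}.$$

**Theorem 5.** *Let $\alpha=0$ and $\|\Phi\|_2^2\le2$. Let $y(t)$ be Lipschitz with $\|\dot y\|_2\le\nu<\nu_0$, and let $L_0$ be the initial value of $E+\|r\|_1^2$. For every solution of (3) driven by $y(t)$, the output $a(t)$ minimizes (1) with data $y(t)$ for all*

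$$t\ge\frac{\kappa_\Phi L_0/\lambda+2\sqrt{(\kappa_\Phi+1)L_0}}{1-\nu/\nu_0}.$$

*Proof.* Solutions are global because their speed is at most 1. All quantities below refer to the current value of $y$.

We first show that $\|w-w^*\|_2\le H\rho$. If $\rho<\lambda/\kappa_\Phi$, this follows from (5) and (9). Otherwise $\|\Phi^T(w-w^*)\|_\infty\le2\lambda+\rho\le3\kappa_\Phi\rho$, and the bound follows because $w-w^*$ lies in the range of $\Phi$.

As a function of $y$, $\min V$ is the Moreau envelope of $v\mapsto\inf\{\lambda\|x\|_1:\Phi x=v\}$. It is therefore continuously differentiable, with gradient $w^*$. With $W=\|r\|_1$, the computations (10) and (15) become

$$\dot E=-\|r_\Gamma\|_1+(w-w^*)^T\dot y,\qquad\dot W\le-\tfrac12\|\dot z\|_2^2+\sqrt{2N}\,\nu.$$

If some inactive node has a nonzero residual, then $\|\dot z\|_2\ge1$. Otherwise $\|r_\Gamma\|_1=W$. In both cases $L=E+W^2$ satisfies

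$$\dot L\le-\|r_\Gamma\|_1-W\|\dot z\|_2^2+(H+\sqrt{8N})\nu W\le-(1-\nu/\nu_0)W.$$

By (5), $W\ge\min\{\lambda/\kappa_\Phi,\sqrt{L/(\kappa_\Phi+1)}\}$. Integration shows that $L$ reaches zero within the stated time. It then stays there, because it is nonincreasing. ∎

With a time constant $\tau$ in (3), the condition becomes $\tau\nu<\nu_0$. So every Lipschitz input is tracked exactly by a sufficiently fast network, and the required speed does not depend on $\lambda$.

## VII. CONCLUSION

The signed-power LCA solves (1) in finite time for every dictionary, and the conditioning enters its settling time through the sharp factor $\kappa^\alpha$. Its sliding-mode version has a settling-time bound independent of the conditioning and tracks moving solutions exactly. We have not determined the best dimension factor in $t_f\le Cd$. Our results place it between $2^N-1$ and $\exp(2^{O(N)})$.

## APPENDIX

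The following error bound is of Hoffman type [20]. Related inequalities for (1) are well known [21]. We include a proof because we need uniformity in $y$ and $\lambda$.

**Lemma 6.** *There is $\kappa_\Phi\ge1$, depending only on $\Phi$, with which (5) holds for all $y$, $\lambda$ and $u$. If $Q\Phi$ has integer entries for a positive integer $Q$, and $n=\operatorname{rank}\Phi$, one may take $\kappa_\Phi=(n+1)^2(BQ^2)^n$.*

*Proof.* Fix a state and write

$$F=\{w':\Phi^Tw'\in\lambda\partial\|a\|_1\}=\{w':Aw'\le\lambda b\}.$$

Here the $2N$ rows of $A$ are $\pm\phi_i^T$, and $b\in\{\pm1\}^{2N}$ depends only on the signs of $a$. Since $\Phi^Tw=z-r$, we have $Aw\le\lambda b+\rho\mathbf 1$.

Suppose that $F$ is empty. Farkas' lemma gives an extreme ray $\xi$ of the cone $\{\xi\ge0:A^T\xi=0\}$ with $b^T\xi<0$. Then $0\le\lambda b^T\xi+\rho\|\xi\|_1$. Hence $\rho\ge\lambda/\kappa_1$, where $\kappa_1$ is the largest value of $\|\xi\|_1/|b^T\xi|$ over the finitely many extreme rays and sign vectors with $b^T\xi\ne0$.

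Now let $\rho<\lambda/\kappa_1$, so that $F$ is nonempty. Let $w'$ be the Euclidean projection of $w$ onto $F$. By Carathéodory's theorem, $w-w'=A_J^T\xi$ with $\xi\ge0$, where the rows in $J$ are linearly independent and tight at $w'$. Let $\mu>0$ be the least eigenvalue among all Gram matrices of linearly independent columns of $\Phi$. Then

$$\|w-w'\|_2^2=\xi^T(A_Jw-\lambda b_J)\le\rho\|\xi\|_1\le\rho\sqrt{n/\mu}\,\|w-w'\|_2.$$

Since $\|\Phi^Tw'\|_\infty\le\lambda$, weak duality gives $\min V\ge y^Tw'-\frac12\|w'\|_2^2$. Also $\lambda\|a\|_1=(y-w)^Tw'$. Therefore

$$E\le\tfrac12\|w-w'\|_2^2\le\frac{n}{2\mu}\rho^2,$$

and $\kappa_\Phi=\max\{1,\kappa_1,n/(2\mu)\}$ works. Any larger constant works too. The least constant in Definition 1 exists because the premise of (5) is a strict inequality.

Finally, suppose that $Q\Phi$ is integral, and put $D=(Q\sqrt B)^n$. By Cramer's rule and Hadamard's inequality, each extreme ray has an integer generator with at most $n+1$ nonzero entries, each at most $D$. Hence $\kappa_1\le(n+1)D$. A Gram matrix of $k\le n$ independent columns has determinant at least $Q^{-2k}$ and diagonal cofactors at most $B^{k-1}$. Bounding the trace of its inverse gives $1/\mu\le nD^2$. ∎
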